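# Self-Determined Local Steps Destabilize Adaptive Servers Beyond a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-centric federated learning, each client may change its number of local steps from round to round, and the server applies a per-feature adaptive optimizer to the normalized updates. We ask whether this freedom is harmless when all clients agree on the optimum. The answer depends on the model dimension $d$. Consider $L$-smooth quadratic losses with a common minimizer, local learning rate $\eta_l$, and at most $K$ local steps. For CC-FedAdagrad and CC-FedAMS, the largest safe value of $(K-1)\eta_lL$ is $\Theta(d^{-1/2})$, and we determine the asymptotic constant within a factor of 2.35. Below the threshold, both methods converge linearly from every initialization at small server learning rates, with momentum and bounded delays. Above it, there is a consistent least-squares problem on which the loss can grow polynomially, for every setting of the server hyperparameters. The divergence needs no noise, no delay and no absent client. Alternating between one and two local steps is enough.

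## 1 Introduction

Sun, Wu, Huang and Zhang [1] propose Client-Centric Federated Adaptive Optimization, which combines two ingredients.

- **Self-determined local work.** Each client picks its number of local steps anew in every round, and divides its update by that number.
- **Per-feature adaptivity.** The server passes the averaged update to Adagrad, Adam or AMSGrad.

They motivate adaptivity by overparameterized models. Their example of what client freedom can break uses two clients with different minimizers. In the overparameterized regime, however, one model fits every client. Every update vanishes at that model, so there is no objective inconsistency to correct. This suggests the following question.

> **If all clients share a minimizer, can their choice of how long to train prevent an adaptive server from finding it?**

After normalization, a client that trains longer reports a slightly smaller update. Changing the number of steps therefore makes the client's weight fluctuate, by a relative amount $\rho\approx(K-1)\eta_lL/4$. A FedAvg server tolerates any $\rho<1$. We show that a per-feature server tolerates only $\rho\lesssim d^{-1/2}$.

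Our contributions are as follows.

- We prove global linear convergence for $d$ up to about $4/\rho^2$ (CC-FedAdagrad) and $8/\rho^2$ (CC-FedAMS). These limits do not depend on the condition number, and we assume no bound on gradients or iterates.
- We prove that divergence is possible once $d\ge22/\rho^2+4$ and $d\ge44/\rho^2+4$, respectively. This holds for every $\rho>0$ and uses only the clients' choice of local steps.
- We deduce that the safe local learning rate has order $1/(KL\sqrt d)$, and that sharing adaptive rates within $b$ blocks replaces $d$ by $b$ in the guarantee.

**Organization.** Section 2 recalls the algorithms. Section 3 relates local steps to fluctuating weights. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Client-Centric Federated Adaptive Optimization

The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. In round $t\ge0$ the server receives updates from a set $\mathcal S_t$ of $m$ clients. Client $i$ starts from $x_{t-\tau_{t,i}}$, takes $K_{t,i}$ gradient steps of size $\eta_l$, and reports its starting point minus its final point, divided by $K_{t,i}$. With $\Delta_t$ the average report, the server computes

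$$m_t=\beta m_{t-1}+(1-\beta)\Delta_t,\qquad H_t=\mathrm{diag}\big(\sqrt{\hat v_t}+\epsilon\big),\qquad x_{t+1}=x_t-\eta H_t^{-1}m_t .$$

We study the two variants in which $H_t$ is nondecreasing.

- **CC-FedAdagrad:** $\hat v_t=\hat v_{t-1}+\Delta_t^2$. For this method we set $\alpha=2$.
- **CC-FedAMS:** $v_t=\gamma v_{t-1}+(1-\gamma)\Delta_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$. For this method we set $\alpha=1$.

Here $\eta,\epsilon>0$ and $\beta,\gamma\in[0,1)$. All accumulators start at zero, and $x_t=x_0$ for $t<0$.

### 2.2 Local Steps on Quadratics

Let $f_i(x)=\frac12(x-x^*)^\top A_i(x-x^*)$ with $0\preceq A_i\preceq LI$ and $0<\eta_lL\le1$. After $k$ steps from $x$, the client reports

$$\eta_lA_i^{(k)}(x-x^*),\qquad A_i^{(k)}=\frac1k\sum_{j=0}^{k-1}A_i(I-\eta_lA_i)^j .$$

This distortion of the Hessian is standard [2]. For $k\le K$,

$$\psi A_i\preceq A_i^{(k)}\preceq A_i,\qquad \psi=\frac1K\sum_{j=0}^{K-1}(1-\eta_lL)^j. \tag{1}$$

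## 3 Client Freedom as Fluctuating Weights

### 3.1 Limitations of the Existing Guarantee

The theorem in [1] assumes gradients bounded by $G$ and requires $\eta_l\le\epsilon/(G\sqrt T)$ over a horizon $T$. These conditions force $\epsilon I\preceq H_t\preceq2\epsilon I$ for the whole run. Our results concern fixed hyperparameters and a preconditioner that is free to adapt. They do not contradict that theorem.

### 3.2 Measuring the Fluctuation

Write $B_t=\frac1m\sum_{i\in\mathcal S_t}A_i^{(K_{t,i})}$. If every client participates and $K_{t,i}\le K$, then (1) gives

$$(1-\rho_K)A\preceq B_t\preceq(1+\rho_K)A,\qquad A=\tfrac{1+\psi}2\nabla^2f,\qquad \rho_K=\frac{1-\psi}{1+\psi}. \tag{2}$$

The following informal picture explains the threshold.

A fluctuation of size $\rho$ does little while $H_t$ is constant. If it is timed with the growth of one entry of $H_t$, it can multiply the error by that growth factor raised to a power of order $\rho^2$. Each of the $d$ entries can be used in turn, so the error can grow like $\|H_t\|^{\Theta(d\rho^2)}$. Meanwhile $\|H_t\|$ grows at most like the error to the power $\alpha$. This feedback loop sustains itself when $d\rho^2$ exceeds a constant.

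## 4 Convergence Analysis

**Assumption 1 (Common Minimizer).** The losses are as in Section 2.2, and clients use exact gradients.

**Assumption 2 (Bounded Delay).** $\tau_{t,i}\le\tau$ for all $t$ and $i$.

**Assumption 3 (Bounded Fluctuation).** There are $\rho\in[0,1)$, a window length $P\ge1$, and a matrix $0\preceq A\preceq LI$ with $\ker A=\ker\nabla^2f$, such that for all $k\ge0$,

$$(1-\rho)A\preceq\frac1P\sum_{t=kP}^{(k+1)P-1}B_t\preceq(1+\rho)A .$$

Assumption 3 allows partial and uneven participation. If each window contains all clients equally often, it holds with $\rho=\rho_K$, as in (2).

**Theorem 4.1 (Convergence below the Critical Dimension).** *Suppose Assumptions 1–3 hold and*

$$d<1+\frac{2\big(1+\sqrt{1-\rho^2}\big)^2}{\alpha\rho^2}.$$

*There is $\xi_0>0$, depending only on $\rho,d,\beta,\tau,P$, with the following property. If $\eta\eta_lL/\epsilon\le\xi_0$, then from every $x_0$ the iterates converge at a linear rate to a minimizer of $f$.*

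*Proof.* See Appendix A. ∎

**Theorem 4.2 (Divergence above the Critical Dimension).** *Let $K\ge2$, $0<\eta_lL\le1$ and*

$$d\ge4\left\lceil\frac{11}{\alpha\rho_K^2}\right\rceil .$$

*There are clients $f_i(x)=\frac L2\langle a_i,x-x^*\rangle^2$ with $\|a_i\|=1$, and a cone $\mathcal K$ with nonempty interior, with the following property. For every $\eta,\epsilon,\beta,\gamma$, and every $x_0\in x^*+\mathcal K$ at which $f$ is large enough, there is a schedule $K_{t,i}\in\{1,K\}$ under which*

$$f(x_t)=\Theta\big(t^{2/\alpha}\big).$$

*All clients participate in every round, and there is no delay.*

*Proof.* See Appendix B. ∎

**Corollary 4.3 (The Safe Local Learning Rate).** *Let $K\ge2$ and $\Gamma=(K-1)\eta_lL$. Fix $\delta>0$ and let $d$ be sufficiently large in terms of $\delta$.*

- *Suppose Assumptions 1 and 2 hold and each window contains all clients equally often. If $\Gamma\le(1-\delta)\sqrt{128/(\alpha d)}$, then Theorem 4.1 applies to every schedule with $K_{t,i}\le K$.*
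- *If $\Gamma\ge(1+\delta)\sqrt{704/(\alpha d)}$, then Theorem 4.2 applies.*

*Proof.* For $0\le j<K$ we have $j\eta_lL/(1+\Gamma)\le1-(1-\eta_lL)^j\le j\eta_lL$. Averaging over $j$ gives

$$\frac{\Gamma}{4(1+\Gamma)}\le\rho_K\le\frac{\Gamma}{4-\Gamma},$$

where the upper bound holds for $\Gamma<4$. Substitute these bounds into the two theorems. ∎

**Remark 4.4 (Can Tuning the Server Help?).** The instance in Theorem 4.2 is fixed before the server hyperparameters are chosen. For CC-FedAdagrad, the proof also shows that any fixed start in $x^*+\mathcal K$ with $f(x_0)>0$ can be made to diverge once $\eta$ is *small* enough.

**Remark 4.5 (A Numerical Example).** Take $K=2$ and $\eta_l=1/(8KL)$, which is one of the ceilings imposed in [1]. Then $\rho_K=1/63$. Theorem 4.2 applies to CC-FedAdagrad from $d=87{,}320$ and to CC-FedAMS from $d=174{,}636$.

**Remark 4.6 (Which Ingredients Are Responsible?).** Removing either ingredient of Section 1 removes the threshold.

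- If each client keeps its own number of steps fixed over time, and windows contain all clients equally often, then $\rho=0$. Theorem 4.1 then holds in every dimension.
- If $H_t$ is constant, as in FedAvg with or without momentum, inequality (7) below gives convergence for every $\rho<1$ and every $d$.

There is also an intermediate option. Partition the features into $b$ blocks, and replace $\Delta_t^2$ on each block by the squared norm of that block. Theorem 4.1 then holds with $b$ in place of $d$. The proof is the same, with determinants and traces of diagonal matrices taken over the $b$ shared values.

**Remark 4.7 (Scope).** Theorem 4.2 is a worst-case statement. Its schedule is coordinated across clients, and its number of clients and condition number are very large. We do not claim that random schedules diverge. We do not treat CC-FedAdam, and Theorem 4.1 is proved only for quadratics with exact gradients.

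## 5 Related Work

### 5.1 Adaptive Optimization without Projection

Adam can fail to converge, and AMSGrad was designed to repair this by making the preconditioner monotone [3].

Traoré and Pauwels [4] prove that coordinate-wise Adagrad converges on any fixed smooth convex function with a minimizer, in every dimension. Theorem 4.2 shows that no dimension-free neighborhood of this result exists: relative fluctuations of order $d^{-1/2}$ can destroy it. Their variable-metric argument is the model for our inequality (7).

Vaswani et al. [5] analyze Adagrad and AMSGrad under interpolation, assuming bounded iterates. Their results include constant regret for Adagrad on online losses with a common minimizer. Theorem 4.2 shows that boundedness cannot be dropped from that online statement. It does not address their i.i.d. setting.

Earlier failures of unprojected adaptive methods rely on linear losses [6], on rare large noise [7], or on large steps without global smoothness [8]. Our example uses noiseless quadratics with a common minimizer and covers all server learning rates.

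### 5.2 System Heterogeneity in Federated Optimization

Normalization by the number of local steps comes from FedNova [9]. Anarchic federated learning [10] lets that number vary over time, with a non-adaptive server.

The standard analyses of adaptive servers assume bounded gradients [1, 11, 12]. Wang, Dadras and Yurtsever [13] obtain guarantees without bounded iterates, using a scalar adaptive step and a common number of local steps. We know of no earlier dimension-dependent threshold for the local learning rate of an adaptive server.

The idea of destabilizing a linear iteration by choosing which coordinates move is classical in chaotic relaxation [14]. Here that choice is not available directly. It has to be induced through the server's own accumulator.

## 6 Conclusion

Self-determined local work and per-feature adaptivity are each safe when clients share a minimizer. Together they are safe only while $(K-1)\eta_lL\lesssim d^{-1/2}$. Fixing each client's number of steps restores a dimension-free guarantee, and so does sharing adaptive rates within a bounded number of blocks. The exact constant, and the threshold for well-conditioned problems, remain open.

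# Appendix

Throughout, we translate so that $x^*=0$.

## A Proof of Theorem 4.1

### A.1 An Interpolated Potential

For $M\succ0$ and $q\in(0,1]$, define

$$\|w\|_M^2=w^\top Mw,\qquad N_M(w)=\|w\|^{1-q}\|w\|_M^q,\qquad r_q=\frac{2\sqrt q}{1+q}.$$

**Lemma A.1.** *If $\|W-I\|\le r<r_q$ and $\|M\|\le q(r_q-r)/2$, then $N_M\big((I-W^\top M)w\big)\le N_M(w)$ for all $w$.*

*Proof.* Let $w\ne0$. Put $u=Mw$, $a=\|w\|^2$, $b=\langle w,u\rangle$ and $\zeta=(1-q)w/a+qu/b$. Using $\log(1+x)\le x$, $\|W\|\le2$ and $1/a\le\|M\|/b$,

$$2\log\frac{N_M(w-W^\top u)}{N_M(w)}\le-2\langle\zeta,W^\top u\rangle+\frac{4\|M\|\|u\|^2}{b}.$$

Let $X=q+(1-q)b^2/(a\|u\|^2)\ge q$. Expanding gives

$$\langle\zeta,u\rangle=\frac{\|u\|^2}{b}X,\qquad \|\zeta\|^2=\frac{\|u\|^2}{b^2}\big((1+q)X-q\big)\ge\frac{q^2\|u\|^2}{b^2}.$$

Since

$$X^2-r_q^2\big((1+q)X-q\big)=\Big(X-\frac{2q}{1+q}\Big)^2\ge0,$$

we obtain the Kantorovich-type bound $\langle\zeta,u\rangle\ge r_q\|\zeta\|\|u\|$. Hence

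$$\langle\zeta,W^\top u\rangle\ge(r_q-r)\|\zeta\|\|u\|\ge q(r_q-r)\|u\|^2/b,$$

and the claim follows. ∎

### A.2 Completing the Proof

The equation $r_q=\rho$ is solved by $q=\rho^2/(1+\sqrt{1-\rho^2})^2$. The hypothesis therefore lets us fix $q\in(0,1)$ with

$$\rho<r_q,\qquad\alpha(d-1)q<2 .$$

Rescale so that $L=1$, and let $\xi=\eta\eta_l/\epsilon$ be small. Constants $C$ depend only on $\beta,\tau,P$. Constants $C'$ may depend on everything except time.

We work on the range of $A$. Set

$$y_t=A^{1/2}x_t,\qquad D_t=\eta\eta_lH_t^{-1},\qquad M_t=A^{1/2}D_tA^{1/2}.$$

The matrices $M_t$ are positive definite and nonincreasing, with $\|M_t\|\le\xi$. We may assume $y_0\ne0$.

Grouping the reports by delay gives

$$\Delta_t=\eta_lA^{1/2}g_t,\qquad g_t=\sum_{s=0}^\tau J_{t,s}y_{t-s},\qquad J_{t,s}\succeq0.$$

By Assumption 3, the $J_{t,s}$ in window $k$ sum to $PW_k$ with $\|W_k-I\|\le\rho$. In particular $\|J_{t,s}\|\le2P$. The algorithm becomes

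$$u_t=\beta u_{t-1}+(1-\beta)g_t,\qquad y_{t+1}=y_t-M_tu_t .$$

**Bounding the change per round.** Let $\delta=\min\{(1-\beta)/2,\ 1/(2\tau+2)\}$. Suppose $\|y_{s+1}-y_s\|\le\delta\|y_s\|$ for all $s<t$. Then $\|y_{t-j}\|\le(1-\delta)^{-j}\|y_t\|$, and so

$$\|u_t\|\le4P(\tau+1)(1-\beta)\sum_{j\ge0}\Big(\frac\beta{1-\delta}\Big)^j\|y_t\|\le8P(\tau+1)\|y_t\|.$$

For small $\xi$ the induction closes. Thus, for all $t$,

$$\|u_t\|\le C\|y_t\|,\qquad\|y_{t+1}-y_t\|\le C\xi\|y_t\|. \tag{3}$$

**Removing momentum and delay.** Let $C_\beta=\beta/(1-\beta)$ and $\bar M_k=M_{kP}$. As in [1], we shift the iterate by the momentum:

$$z_k=y_{kP}-C_\beta\bar M_ku_{kP-1}.$$

The identity $u_t=g_t-C_\beta(u_t-u_{t-1})$ yields, with sums over window $k$,

$$z_{k+1}-z_k=-\bar M_k\sum_tg_t+\sum_t(\bar M_k-M_t)u_t+C_\beta(\bar M_k-\bar M_{k+1})u_{(k+1)P-1}.$$

By (3), $\|y_t-z_k\|\le C\xi\|z_k\|$ for $kP-\tau\le t\le(k+1)P$. Any vector of norm at most $c\|z_k\|$ is the image of $z_k$ under a matrix of norm at most $c$. We can therefore write

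$$z_{k+1}=(I-P\bar M_k\tilde W_k+F_k)z_k,\qquad\|\tilde W_k-I\|\le\rho+C\xi, \tag{4}$$

where $F_k=\sum_{t=kP}^{(k+1)P}(\bar M_k-M_t)Z_{k,t}$ and $\|Z_{k,t}\|\le C$.

Put $\delta_k=\mathrm{tr}\big(D_{kP}^{1/2}-D_{(k+1)P}^{1/2}\big)$. For $a\ge b>0$ we have $(a-b)/\sqrt a\le2(\sqrt a-\sqrt b)$. Applying this to each diagonal entry gives

$$\|F_k^\top w\|\le C\delta_k\|w\|_{\bar M_k},\qquad\sum_k\delta_k\le d\sqrt\xi. \tag{5}$$

**Bounding the error by the preconditioner.** Fix $k$ and a unit vector $w_k$. Run the adjoint of (4) backward:

$$w_j=(I-P\bar M_j\tilde W_j+F_j)^\top w_{j+1}.$$

Then $\langle w_k,z_k\rangle=\langle w_0,z_0\rangle$.

For small $\xi$, Lemma A.1 applies with $M=P\bar M_j$ and $W=\tilde W_j$. Moreover, the map $I-P\tilde W_j^\top\bar M_j$ shrinks $\|\cdot\|$ and $\|\cdot\|_{\bar M_j}$ by at most a factor of 2. By (5), adding $F_j^\top w_{j+1}$ then increases each norm by at most a factor $1+C\delta_j$.

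Since $H_t$ is diagonal and nondecreasing,

$$\bar M_j\preceq\ell_j\bar M_{j+1},\qquad\ell_j=\frac{\det H_{(j+1)P}}{\det H_{jP}}.$$

Combining these facts,

$$N_{\bar M_j}(w_j)\le(1+C\delta_j)\,\ell_j^{q/2}\,N_{\bar M_{j+1}}(w_{j+1}).$$

Multiplying over $j<k$ gives $\|w_0\|^2\le C'\big(\|\bar M_k\|\det H_{kP}\big)^q$. Now $\|\bar M_k\|\le\eta\eta_l/\lambda_{\min}(H_{kP})$, which cancels one factor of the determinant. Taking $w_k=z_k/\|z_k\|$, we conclude that

$$\|z_k\|^2\le C'\|H_{kP}\|^{(d-1)q}. \tag{6}$$

**Bounding the preconditioner by the error.** Let $V_k=z_k^\top\bar M_k^{-1}z_k$ and $Y_k=\max_{j\le k}\|z_j\|$. For small $\xi$,

$$\|z_k-P\bar M_k\tilde W_kz_k\|^2_{\bar M_k^{-1}}\le V_k-(1-\rho)\|z_k\|^2 .$$

By (5), $\|F_kz_k\|_{\bar M_k^{-1}}\le C\delta_k\sqrt{V_k}$. Therefore

$$V_{k+1}\le(1+C'\delta_k)V_k-(1-\rho)\|z_k\|^2+z_{k+1}^\top\big(\bar M_{k+1}^{-1}-\bar M_k^{-1}\big)z_{k+1}. \tag{7}$$

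For $j\le k$ we have $V_j\le Y_k^2\,\mathrm{tr}\,\bar M_k^{-1}$, and $\mathrm{tr}\,\bar M_k^{-1}\le C'\|H_{kP}\|$. Summing (7), and bounding its last term by a telescoping trace, gives

$$\sum_{j\le k}\|z_j\|^2\le C'Y_k^2\|H_{kP}\|.$$

For CC-FedAdagrad, $(\|H_{kP}\|-\epsilon)^2\le C'\sum_{j\le k}\|z_j\|^2$. For CC-FedAMS, $\|H_{kP}\|\le\epsilon+C'Y_k$. In both cases,

$$\|H_{kP}\|\le C'(1+Y_k)^\alpha. \tag{8}$$

**Merging the bounds.** By (6) and (8), $Y_k^2\le C'(1+Y_k)^{\alpha(d-1)q}$. The exponent is below 2, so $Y_k$ is bounded. By (8), $H_t$ is bounded too.

Consequently $\bar M_k$ converges to a positive definite limit, and $\delta_k\to0$. Inequality (7) then gives $V_{k+1}\le(1-c)V_k$ for some $c>0$ and all large $k$. So $y_t\to0$ linearly. Since $\|x_{t+1}-x_t\|\le C\|y_t\|$, the iterates converge linearly to a point of $\ker A$, which minimizes $f$. ∎

## B Proof of Theorem 4.2

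Write $\rho=\rho_K$ and $N=\lceil11/(\alpha\rho^2)\rceil$. It suffices to treat $d=4N$, because further features can be left unused. Since $11/5>\log9$, we can fix $\rho_1\in(0,\rho)$ with

$$\alpha N\rho_1^2/5>\log9. \tag{9}$$

Put $\theta=\rho_1/3$ and $\rho_2=(\rho-\rho_1)/(d-1)$.

In B.1 we build an unstable linear flow with a prescribed preconditioner. In B.2 we define the clients. In B.3 we force the server's accumulator to follow the prescription.

### B.1 An Unstable Flow

Divide $\mathbb R^{2N}$ into $N$ *cells* of two coordinates each. Let

$$U=\begin{pmatrix}\theta&-\theta\\1&1\end{pmatrix},\qquad\mathcal U=\mathrm{diag}(U,\dots,U).$$

A *phase* $(h,E,\sigma)$ runs the flow

$$h\dot p=-\mathcal U^\top(I+E)\,\mathcal Up$$

for time $\sigma$. Here $h\succeq I$ is diagonal, and $E$ is symmetric with zero diagonal. We require $|E_{jk}|\le\rho_1$ within a cell and $|E_{jk}|\le\rho_2$ between cells.

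**Lemma B.1.** *There are $\Lambda\ge81$ and a finite sequence of phases with $h^{(1)}\preceq\dots\preceq h^{(\mathrm{last})}=\Lambda h^{(1)}$, whose composed map $\Phi$ has a simple real eigenvalue $\zeta$ with $|\zeta|\ge2\Lambda^{1/\alpha}$. All other eigenvalues have modulus at most $|\zeta|/4$.*

*Proof.* In the coordinates $y=\mathcal Up$, the flow is $\dot y=-\mathcal Uh^{-1}\mathcal U^\top(I+E)y$.

**Amplifying one cell.** Give a cell $h=c\,\mathrm{diag}(1,9)$ and $E_{12}=-3\theta$, and run for time $3/(h_1^{-1}+h_2^{-1})$. The resulting map on that cell is $\exp(-3Z)$, where

$$Z=\begin{pmatrix}\theta^2&0.8\theta\\0.8\theta&1\end{pmatrix}\begin{pmatrix}1&-3\theta\\-3\theta&1\end{pmatrix}=\begin{pmatrix}-1.4\theta^2&\theta(0.8-3\theta^2)\\-2.2\theta&1-2.4\theta^2\end{pmatrix}.$$

Next use $h=c\,\mathrm{diag}(81,9)$ and $E_{12}=3\theta$, with the same rule for the duration. This gives $J\exp(-3Z)J$, where $J=\mathrm{diag}(1,-1)$. The two phases compose to $(J\exp(-3Z))^2$, and they can be repeated with $81c$ in place of $c$.

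Set

$$\mu=\frac{1-3.8\theta^2}2,\qquad\chi=\frac{1-\theta^2}2,\qquad\omega^2=\chi^2-2.2\theta^2(0.8-3\theta^2).$$

Since $\theta<1/3$, we have $0<\omega<\chi$ and $\chi^2-\omega^2\le1.76\theta^2$. The matrix $Z-\mu I$ has diagonal $(-\chi,\chi)$ and square $\omega^2I$. Hence $J\exp(-3Z)$ has trace $2e^{-3\mu}\chi\sinh(3\omega)/\omega$ and determinant $-e^{-6\mu}$. Its eigenvalues are

$$\lambda=e^{\phi-3\mu}\quad\text{and}\quad-e^{-\phi-3\mu},\qquad\text{where }\sinh\phi=\frac\chi\omega\sinh3\omega .$$

In particular $0<\phi<3\chi<1.5$. The derivative of $\log(\sinh r/r)$ with respect to $r^2$ is at most $1/6$, so

$$(3\chi-\phi)\coth1.5\le\log\frac{\sinh3\chi}{\sinh\phi}\le\tfrac32(\chi^2-\omega^2)\le2.64\theta^2 .$$

As $\tanh1.5<0.906$, this gives $3\chi-\phi\le2.4\theta^2$. Therefore

$$\log\lambda\ge3(\chi-\mu)-2.4\theta^2=1.8\theta^2=\rho_1^2/5. \tag{10}$$

**Passing the error around the cells.** Start every cell at $h=\mathrm{diag}(1,9)$, and fix a large integer $Q$. For $k=1,\dots,N$, perform two operations.

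*First*, apply the pair of phases above $Q$ times to cell $k$, with $E=0$ elsewhere. Then leave that cell at $h=81^Q\mathrm{diag}(1,9)$. The other cells contract in the $y$-norm. Divided by $\lambda^{2Q}$, the whole map therefore tends to $r_k\ell_k^\top$ as $Q\to\infty$. Here $r_k$ and $\ell_k$ are right and left $\lambda$-eigenvectors of $J\exp(-3Z)$, placed in cell $k$, with $\ell_k^\top r_k=1$.

*Second*, couple cell $k$ to cell $k+1$, with indices modulo $N$. At this moment cell $k+1$ has $h=c\,\mathrm{diag}(1,9)$, and no cell has a smaller $h$. Run for time $c\sigma$ with a single nonzero pair $E_{ab}=E_{ba}=\rho_2$, where $a$ is in cell $k+1$ and $b$ is in cell $k$.

The resulting map $T_k$ converges as $Q\to\infty$. With $M_0=U\,\mathrm{diag}(1,1/9)\,U^\top$ acting on cell $k+1$, we have, uniformly in $Q$,

$$\ell_{k+1}^\top T_kr_k=-\sigma\rho_2\,(M_0\ell_{k+1})_a\,(r_k)_b+O(\sigma^2).$$

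Since $M_0$ is invertible, we can choose $a$, $b$ and a small $\sigma>0$ so that this quantity is bounded away from zero.

Thus $\lambda^{-2QN}\Phi$ converges to a rank-one matrix with nonzero trace. By (9) and (10), $\lambda^{2N}>81^{1/\alpha}$. The lemma follows with $\Lambda=81^Q$ for large $Q$. ∎

Let $\ell$ and $r$ be left and right $\zeta$-eigenvectors of $\Phi$ in the $p$-coordinates, with $\ell(r)=1$. Choose a norm $\|\cdot\|_*$ on $\ker\ell$ in which $\Phi$ has norm at most $|\zeta|/2$. Define

$$|p|=\max\{|\ell(p)|,\ \|p-\ell(p)r\|_*\},\qquad\mathcal C=\{p:|p|=|\ell(p)|\}.$$

The triangle inequality gives

$$p\in\mathcal C,\quad|p^+-\Phi p|\le\tfrac14|\zeta||p|\quad\Longrightarrow\quad p^+\in\mathcal C,\quad|p^+|\ge\Lambda^{1/\alpha}|p|. \tag{11}$$

Write $B^{(k)}=\mathcal U^\top(I+E^{(k)})\mathcal U$ for the matrix of phase $k$, and $\sigma_k$ for its duration. Fix two constants.

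- $C_0$ is such that the flow from any $p$ with $|p|=1$ has norm in $[2/C_0,\,C_0/2]$ throughout all phases.
- $C_1$ is such that $\|B^{(k)}p\|_\infty\le C_1-1$ for all $k$ whenever $|p|\le C_0$.

### B.2 The Clients

Write $x=(x',x'')\in\mathbb R^{2N}\times\mathbb R^{2N}$, and set $p=(x'+x'')/2$ and $s=(x'-x'')/2$. For a large $S$ to be chosen, define

$$Tx=\sqrt2\,(\mathcal Up,\ Ss).$$

The variable $p$ will follow Lemma B.1. The high-curvature variable $s$ will be used to feed the accumulator.

Let $\Pi$ be the $d\times d$ permutation matrix that swaps $2i-1$ with $2i$ for every $i$. Set

$$\pi=\frac{\rho_1}\rho\,\Pi+\frac{\rho_2}\rho\,(\mathbf1\mathbf1^\top-I).$$

This matrix is symmetric and doubly stochastic, with zero diagonal. For $j<k$, let $b_{jk}^\pm=T^\top(e_j\pm e_k)$. For every symmetric $\mathcal E$ with zero diagonal,

$$\sum_{j<k,\ \pm}\frac{\pi_{jk}}2\Big(1\pm\frac{\mathcal E_{jk}}{\pi_{jk}}\Big)b_{jk}^\pm b_{jk}^{\pm\top}=T^\top(I+\mathcal E)T. \tag{12}$$

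Create one type of client for each $b=b_{jk}^\pm$, with data vector $a=b/\|b\|$. Make the number of its copies proportional to $\pi_{jk}\|b\|^2$, up to rounding.

Such a client reports $\eta_lL\frac{1+\psi}2(1+\rho)aa^\top x$ after one step. After $K$ steps it reports the same expression with $1-\rho$ in place of $1+\rho$. By choosing how many copies take $K$ steps, we can approximate any average factor in $[1-\rho,1+\rho]$.

Take $n$ large enough in terms of $S$. By (12), every $\mathcal E$ with $|\mathcal E_{jk}|\le\rho\pi_{jk}$ can then be realized in any round, in the sense that

$$\Delta_t=c_0\big(T^\top(I+\mathcal E)T+\mathcal R_t\big)x_t,\qquad\|\mathcal R_t\|\le1/S,$$

for a fixed $c_0>0$. Replacing $x$ by $x/\eta$ and $\epsilon$ by $\epsilon/(\eta c_0)$, we may assume $\eta=c_0=1$.

During phase $k$ we use

$$\mathcal E=\begin{pmatrix}E^{(k)}&F_t^\top\\F_t&0\end{pmatrix},$$

where the entries of $F_t$ have modulus at most $\rho_2$. Multiplying out gives

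$$\Delta_t=g_t+(\nu_t,-\nu_t),\qquad\nu_t=SF_t\,\mathcal Up_t,$$

$$g_t=(g_t',g_t'')=\big(B^{(k)}p_t+S^2s_t,\ B^{(k)}p_t-S^2s_t\big)+O\big(S\|s_t\|+\|x_t\|/S\big). \tag{13}$$

The *injected signal* $\nu_t$ can be any vector with $\|\nu_t\|_\infty\le\rho_2S\|\mathcal Up_t\|_1$. To obtain it, take $F_t=\nu_t\,\mathrm{sgn}(\mathcal Up_t)^\top/(S\|\mathcal Up_t\|_1)$.

### B.3 The Schedule

Define the cone

$$\mathcal K=\{x:\ p\in\mathcal C,\ S^2\|s\|_\infty\le C_1|p|\}.$$

The schedule consists of *laps*. Each lap starts at a point of $\mathcal K$ and runs through all the phases once. Let $R=|p|$ at the start of a lap, and put

$$\bar H=\sqrt S\,R^\alpha,\qquad\bar\nu=S^{3/4}R .$$

Constants in $O(\cdot)$ depend only on the objects of B.1. Constants in $O^*(\cdot)$ may also depend on $S,\beta,\gamma$. We first take $S$ large, which fixes the instance, and then take the initial $R$ large.

For a scalar sequence $a$, let $\mathcal N_t(a)$ be the value of $\sqrt{\hat v_t}$ produced by the inputs $a_0,\dots,a_t$. This is an $\ell_2$ norm or a maximum of weighted $\ell_2$ seminorms. It therefore satisfies the triangle inequality, and appending a zero input leaves it unchanged.

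Phase $k$ is carried out in two parts.

- **Burst.** In each coordinate $j$, use $|\nu_{t,j}|=\bar\nu$ until $\mathcal N_t(\nu_j)$ reaches the target $\bar Hh_j^{(k)}$. Reduce the last amplitude so that the target is met exactly, and use $\nu_{t,j}=0$ afterwards. Choose each sign opposite to the running sum of $\nu_j$ in this lap, so that this sum stays in $[-\bar\nu,\bar\nu]$.
- **Drift.** Once all targets are met, run $\lceil\sigma_k\bar H\rceil$ rounds with $\nu_t=0$.

The system is deterministic, so these rules define a schedule that can be fixed in advance from $x_0$ and the hyperparameters.

We prove by induction that, throughout every lap,

$$R/C_0\le|p_t|\le C_0R,\qquad S^2\|s_t\|_\infty\le2C_1R. \tag{14}$$

We also prove that the lap ends in $\mathcal K$ with a new scale $R^+\ge\Lambda^{1/\alpha}R$. This last inequality ensures that the targets never decrease from one lap to the next.

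Assume these claims hold up to the current round. Then the error term in (13) is $O(R/S)$, and $g_t=O(R)$. Since $S$ is large, every $\nu_t$ with $\|\nu_t\|_\infty\le\bar\nu$ is available.

**Bounding the duration.** For CC-FedAdagrad, a burst lasts $O(\bar H^2/\bar\nu^2)=O(\bar H/S)$ rounds. For CC-FedAMS, the targets are at most $\bar\nu/2$, so a burst lasts $O^*(1)$ rounds. A lap therefore lasts $\Theta(\bar H)$ rounds.

**Bounding the preconditioner.** The scales of earlier laps decrease geometrically. Over the entire history, $\mathcal N_t$ of any coordinate of $g$ is therefore $O(R\sqrt{\bar H})$ for CC-FedAdagrad and $O(R)$ for CC-FedAMS. Both bounds are $O(S^{-1/4}\bar H)$.

Take $R$ large enough that $\epsilon\le S^{-1/4}\bar H$. This is the only place where $\epsilon$ enters, which justifies Remark 4.4. Let $H'_{t,j}$ and $H''_{t,j}$ be the entries of $H_t$ belonging to $x_j'$ and $x_j''$. Once target $j$ is met, the triangle inequality gives

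$$H'_{t,j},\ H''_{t,j}=\bar H\big(h_j^{(k)}+O(S^{-1/4})\big)\ge\bar H/2. \tag{15}$$

Before the target is met, both corresponding entries of $\Delta_t$ have modulus at least $\bar\nu/2$. In the $i$-th round of the burst, $H'_{t,j}$ and $H''_{t,j}$ are thus at least $\bar\nu\sqrt i/2$ for CC-FedAdagrad and $\bar\nu\sqrt{1-\gamma}/2$ for CC-FedAMS. Together with the duration bounds, this yields

$$\|H_t^{-1}\|=O^*(1/R),\qquad\sum_{t\in\text{burst}}\|H_t^{-1}\|=O(1/S)+O^*(1/R). \tag{16}$$

**Removing momentum and the injected signal.** We have

$$m_t-g_t=-C_\beta(m_t-m_{t-1})+(\nu_t,-\nu_t).$$

The sum of this expression over any interval of the lap is $O^*(R)$. Each entry of $H_t^{-1}$ is nonincreasing, so summation by parts and (16) give

$$x_{t_2}-x_{t_1}=-\sum_{t=t_1}^{t_2-1}H_t^{-1}g_t+O^*(1). \tag{17}$$

In particular, a single step has length $O^*(1)$.

**Bounding $s_t$.** Whenever $S^2s_{t,j}>C_1R$, equation (13) gives $g'_{t,j}>0>g''_{t,j}$. By (17), $s_j$ then rises by at most $O^*(1)$ during any excursion above this level. The same argument applies to negative excursions. Since the lap starts in $\mathcal K$,

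$$S^2\|s_t\|_\infty\le C_1R+O^*(1)\le2C_1R .$$

**Bounding $p_t$.** By (16) and (17), a burst moves $p$ by $O(R/S)+O^*(1)$.

During a drift, the terms $\pm S^2s_t$ cancel in $g_t'+g_t''$. For a drift starting at $t_1$, equations (13), (15) and (17) give

$$p_t=p_{t_1}-\frac1{\bar H}\sum_{i=t_1}^{t-1}(h^{(k)})^{-1}B^{(k)}p_i+O(S^{-1/4}R)+O^*(1).$$

Up to the displayed error, this is Euler's method with step $1/\bar H$ for phase $k$. Apply the discrete Gronwall inequality to each of the finitely many phases. It follows that $p_t$ stays within $O(S^{-1/4}R)+O^*(1)$ of the flow of Lemma B.1.

**Merging the bounds.** For large $S$ and then large $R$, this distance is below both $R/C_0$ and $|\zeta|R/4$. The first bound completes the proof of (14).

By the second bound and (11), the lap ends with $p\in\mathcal C$ and $R^+\ge\Lambda^{1/\alpha}R\ge9R$. At that point $S^2\|s\|_\infty\le2C_1R\le C_1R^+$, so the next lap starts in $\mathcal K$. This closes the induction.

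Finally, $9R\le R^+\le C_0R$, and a lap of scale $R$ lasts $\Theta(R^\alpha)$ rounds. Hence $\|x_t\|=\Theta(t^{1/\alpha})$. The matrix $T$ is invertible and every client type is present, so $f$ is strongly convex on $\mathbb R^{4N}$. Therefore $f(x_t)=\Theta(t^{2/\alpha})$. ∎
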